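# Nearly Markovian Kernels Can Be Far from Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning with a graph Laplacian has mistake bounds that can be read from the cuts of the graph. By a theorem of Beurling and Deny, Laplacians are the only positive semidefinite forms that never increase when a function is composed with a 1-Lipschitz map. We show that this characterization is unstable. For each $\varepsilon\in(0,1]$ and all large $n$, we construct a form on $n$ points which such maps increase by a factor of at most $1+\varepsilon$, but whose values on labelings cannot be approximated by any graph within a factor better than $c\varepsilon\log n$. For every positive semidefinite form vanishing exactly on the constants, we prove that the best factor lies between $\tau$ and $C\tau^2\log^2 n$, where $\tau$ measures subadditivity under products of labelings. Neither exponent in the upper bound can be lowered. We apply these results to compare the mistake bounds of general kernels with those of graphs.

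## 1. Introduction

In online learning over a set $V$ of $n$ objects, an adversary reveals a labeling $y\in\{-1,1\}^V$ one object at a time, and the learner guesses each label before seeing it. Herbster et al. (2005) analyzed projection algorithms for this problem in an arbitrary Hilbert space, and then specialized to the norm given by a graph Laplacian. Two features make that norm convenient. First, the squared norm of a labeling is four times its cut. Second, the norm is *Markovian*: composition with a 1-Lipschitz map never increases it. In particular, clipping turns a large margin classifier into an interpolant of the labels at no cost.

Does a kernel with these features have to come from a graph? In the exact sense it does (Beurling & Deny, 1958). A mistake bound, however, changes little when a norm is replaced by an equivalent one. The relevant question is therefore whether a kernel that behaves approximately like a graph kernel is close to one. We prove three results.

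- A kernel can be Markovian up to a factor $1+\varepsilon$ and still differ from every graph, already on labelings, by a factor of order $\varepsilon\log n$ (Theorem 3.1). Hence there is a Hilbert function space on which Lipschitz maps act almost contractively, but which is not a Dirichlet space under any equivalent norm.
- For every kernel, the distance to the nearest graph on labelings is controlled by two intrinsic constants. One determines it up to a factor $O(\log^3 n)$. The other, $\tau$, bounds it by $O(\tau^2\log^2 n)$ (Theorem 4.1).
- Both exponents in the last bound are optimal. In particular, the distance can be of order $\log^2 n/\log\log n$ while $\tau$ stays bounded (Theorems 5.1 and 5.2).

Many alternatives to the Laplacian kernel have been proposed, see, e.g., (Smola & Kondor, 2003). Kaushik et al. (2023) study when interpolation and margin maximization agree on random data. Bourdaud and Meyer (1991) show that the single map $f\mapsto|f|$ is bounded on the Sobolev spaces $H^s$ with $1<s<3/2$, but general Lipschitz maps do not act on those spaces. We know of no earlier example of the instability above.

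Our construction restricts a Dirichlet energy to a small function space instead of joining nearby sample points. Cabannes et al. (2021) use that principle to avoid the curse of dimensionality. Our upper bound follows the duality between cut approximation and hierarchical partitions (Bartal, 1996; Räcke, 2008), and separates points by random sets as in (Chazelle & Welzl, 1989).

Section 2 fixes notation and Section 3 contains the main construction. Sections 4 and 5 give the upper bound and its optimality. Section 6 returns to mistake bounds. Throughout, $c$ and $C$ denote positive absolute constants.

## 2. Hilbert Spaces of Functions on a Finite Set

Let $|V|=n\ge2$. By a *form* we mean a positive semidefinite quadratic form $Q$ on $\mathbb R^V$ that vanishes exactly on the constant functions. It is a squared Hilbert norm on the functions of mean zero, with reproducing kernel the pseudoinverse $Q^+$. A *Laplacian* is an expression
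$$L(f)=\sum_{\{p,q\}}w_{pq}\,(f(p)-f(q))^2,\qquad w_{pq}\ge0 .$$
We write $1_S$ for the indicator of $S\subseteq V$, and $1_p$ for that of a point. Since $1-2\cdot 1_S$ is a labeling, comparing forms on labelings is the same as comparing them on indicators.

**Definition 2.1.** *For a form $Q$, each of the following is the least constant with the stated property.*

1. *The graph distortion $\Gamma$: some Laplacian $L$ satisfies $Q(y)\le L(y)\le\Gamma Q(y)$ for all labelings $y$.*
2. *The contraction constant $\kappa$: $Q(\varphi\circ f)\le\kappa Q(f)$ for all $f\in\mathbb R^V$ and all 1-Lipschitz $\varphi:\mathbb R\to\mathbb R$.*
3. *The product constant $\tau$: $Q(y_1\cdots y_r)\le\tau\sum_jQ(y_j)$ for all $r$ and all labelings $y_1,\dots,y_r$.*
4. *The Boolean constant $\beta$: $Q(z)\le\beta\sum_jQ(y_j)$ whenever the labeling $z$ is a Boolean function of the labelings $y_1,\dots,y_r$.*

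A lower bound on $\Gamma$ also rules out approximation of $Q$ on all real functions. Extra vertices whose values are minimized out do not help, since a Schur complement of a Laplacian is a Laplacian.

**Lemma 2.1.** *Every form satisfies $\tau\le\kappa$ and $\tau\le\beta\le\Gamma$.*

*Proof.* Let $\varphi(t)=\operatorname{dist}(t,4\mathbb Z)$. For any signs $\epsilon_j$,
$$\varphi\circ\Big(\sum_j\epsilon_j(1-y_j)\Big)=1-y_1\cdots y_r. \tag{1}$$
Applying $Q$ and averaging over independent uniform signs gives $\tau\le\kappa$. Clearly $\tau\le\beta$. If $z$ is a function of $y_1,\dots,y_r$, every pair separated by $z$ is separated by some $y_j$. Thus $L(z)\le\sum_jL(y_j)$ for every Laplacian, which gives $\beta\le\Gamma$. □

## 3. A Nearly Markovian Kernel

We sample a high-dimensional cube. The sample will be large enough to preserve the norm of every Lipschitz function of a single low-degree polynomial, but so sparse that no two of its points are close.

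Let $n$ be large, $d=\lceil24\ln n\rceil$ and $k=\lfloor d/10^4\rfloor$. For a function $F$ on $\{-1,1\}^d$, let $\|F\|$ be its $L^2$ norm under the uniform probability measure. In terms of its Fourier coefficients, put
$$\mathcal E(F)=\sum_{A\subseteq\{1,\dots,d\}}|A|\,\widehat F(A)^2 .$$
This is a multiple of the Laplacian of the cube, so 1-Lipschitz maps do not increase it.

Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ on the cube, and let $m=\dim\mathcal P_{k+1}$. For large $n$,
$$2k\le d\le m\le\Big(\frac{ed}{k+1}\Big)^{k+1}\le n^{1/10}.$$
By the Cauchy–Schwarz inequality, $\|F\|_\infty\le\sqrt m\,\|F\|$ on $\mathcal P_{k+1}$. A *staircase* is a vector whose first $i$ coordinates are $1$ and whose others are $-1$, for some $0\le i\le d$. For a set $X$ of $n$ points we write $\|f\|_X^2=n^{-1}\sum_{x\in X}f(x)^2$.

**Lemma 3.1.** *For all large $n$ there is a set $X\subset\{-1,1\}^d$ of $n$ points with the following properties.*

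*(a) Each point of $X$ differs in at least $d/4$ coordinates from every other point of $X$ and from every staircase.*

*(b) For all $F,G\in\mathcal P_{k+1}$ and all 1-Lipschitz $\varphi$ with $\varphi(0)=0$,*
$$\Big|\,\|\varphi\circ F-G\|_X-\|\varphi\circ F-G\|\,\Big|\le\frac{\|F\|+\|G\|}{m}.$$

*Proof.* Draw $n$ points independently and uniformly. By Hoeffding's inequality, each pair in (a) fails with probability at most $e^{-d/8}\le n^{-3}$. So (a) holds with probability tending to one.

For (b), replace $F,G,\varphi$ by $F/s$, $G/s$, $\varphi(s\,\cdot)/s$, where $s=\|F\|+\|G\|$. It then suffices to bound the error by $1/m$ when $\|F\|,\|G\|\le1$.

The unit ball of $\mathcal P_{k+1}$ has an $L^2$ net of radius $1/(12m^{3/2})$ with at most $(36m^{3/2})^m$ elements. This is also a net of radius $1/(12m)$ in the supremum norm. The 1-Lipschitz functions on $[-\sqrt m,\sqrt m]$ that vanish at zero have a supremum norm net of that radius with $\exp(O(m^{3/2}))$ elements: take piecewise linear functions with slopes $\pm1$ on a grid of spacing $1/(24m)$. Hence the functions $\varphi\circ F-G$ have a supremum norm net of radius $1/(4m)$ and size $\exp(O(m^{3/2}))$.

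Each member $h$ of this net satisfies $0\le h^2\le4m$. Hoeffding's inequality gives
$$\Pr\Big(\big|\|h\|_X^2-\|h\|^2\big|>\frac1{4m^2}\Big)\le2\exp\Big(-\frac n{128m^6}\Big)\le2e^{-m^4/128}.$$
So, with probability tending to one, $\big|\|h\|_X-\|h\|\big|\le1/(2m)$ on the whole net. Passing from the net to an arbitrary $\varphi\circ F-G$ adds at most $1/(2m)$. □

Fix such a set $X$. Taking $F=0$ in (b) shows that
$$\tfrac12\|G\|\le\|G\|_X\le2\|G\|,\qquad G\in\mathcal P_{k+1}. \tag{2}$$
For $1\le\lambda\le k/2$ and $f\in\mathbb R^X$, define
$$Q_\lambda(f)=\min_{F\in\mathcal P_k}\big\{\mathcal E(F)+\lambda\|f-F\|_X^2\big\}. \tag{3}$$
A partial minimum of a positive semidefinite quadratic form is again one, and (3) vanishes exactly on the constants. Thus $Q_\lambda$ is a form. We regard the coordinates $x_1,\dots,x_d$ as labelings of $X$.

**Lemma 3.2.** *For large $n$ and $1\le\lambda\le k/2$, the following hold.*

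*(a) $\kappa(Q_\lambda)\le1+6\lambda/k$.*

*(b) $Q_\lambda(x_i)\le1$ for all $i$, and $\sum_{p\in X}Q_\lambda(1_p)\ge\lambda/2$.*

*(c) Every Laplacian $L$ on $X$ satisfies $\sum_{p\in X}L(1_p)\le2\max_iL(x_i)$.*

*Proof.* (a) Fix $f$ and a 1-Lipschitz $\varphi$, and let $F$ attain the minimum in (3). By shifting $f$, $F$ and $\varphi$, we may assume that $F$ has mean zero on the cube and that $\varphi(0)=0$. Let $G$ be the orthogonal projection of $\varphi\circ F$ onto $\mathcal P_k$, and put
$$a=\|f-F\|_X,\qquad b=\|\varphi\circ F-G\|,\qquad\theta=\lambda/k .$$
All Fourier terms of $\varphi\circ F-G$ have degree above $k$, so
$$\mathcal E(G)+kb^2\le\mathcal E(\varphi\circ F)\le\mathcal E(F). \tag{4}$$
Also $\|G\|\le\|F\|\le\mathcal E(F)^{1/2}\le Q_\lambda(f)^{1/2}$. Lemma 3.1(b) and $m\ge2k$ therefore give
$$\|\varphi\circ f-G\|_X\le a+b+Q_\lambda(f)^{1/2}/k .$$
Use $G$ as a competitor in (3) for $\varphi\circ f$. By the triangle inequality in $\mathbb R^2$ and $\sqrt\lambda\le\lambda$,
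$$Q_\lambda(\varphi\circ f)^{1/2}\le\big(\mathcal E(G)+\lambda(a+b)^2\big)^{1/2}+\theta\,Q_\lambda(f)^{1/2}.$$
Since $(a+b)^2\le a^2/(1-\theta)+b^2/\theta$, inequality (4) yields
$$\mathcal E(G)+\lambda(a+b)^2\le\mathcal E(F)+\frac{\lambda a^2}{1-\theta}\le\frac{Q_\lambda(f)}{1-\theta}.$$
For $\theta\le1/2$ we have $(1-\theta)^{-1/2}\le1+\theta$. Hence $\kappa\le(1+2\theta)^2\le1+6\theta$.

(b) Taking $F=x_i$ gives the first claim. Let $P$ be the orthogonal projection of $\mathbb R^X$ onto the restrictions of members of $\mathcal P_k$. Its rank is at most $m$, and
$$Q_\lambda(f)\ge\lambda\|f-Pf\|_X^2. \tag{5}$$
Summing over $f=1_p$ gives at least $\lambda(n-m)/n\ge\lambda/2$.

(c) Let $W$ be the total edge weight, so that $\sum_pL(1_p)=2W$. By Lemma 3.1(a), every edge is cut by at least $d/4$ coordinates. Therefore $\sum_iL(x_i)\ge dW$. □

**Theorem 3.1.** *For every $\varepsilon\in(0,1]$ and all $n\ge n_0(\varepsilon)$, there is a form $Q$ on $n$ points with*
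$$\kappa(Q)\le1+\varepsilon\qquad\text{and}\qquad\Gamma(Q)\ge c\,\varepsilon\log n .$$

*Proof.* Take $Q=Q_\lambda$ with $\lambda=\varepsilon k/6$, which is at least $1$ for large $n$. Lemma 3.2(a) bounds $\kappa$. If $Q\le L\le\Gamma Q$ on labelings, then parts (b) and (c) give
$$\frac\lambda2\le\sum_pQ(1_p)\le\sum_pL(1_p)\le2\max_iL(x_i)\le2\Gamma .$$
Thus $\Gamma\ge\varepsilon k/24$. □

### 3.1. Two Consequences

A *normal contraction* is a 1-Lipschitz map $\varphi$ with $\varphi(0)=0$. The norm of a Dirichlet space is not increased by any normal contraction. Beurling and Deny (1958) proved that, on a finite set, every positive semidefinite quadratic form with this property equals $L(f)+\sum_pv_pf(p)^2$ for a Laplacian $L$ and numbers $v_p\ge0$.

**Corollary 3.1.** *For every $\varepsilon\in(0,1]$ there is a Hilbert space $\mathcal H$ of functions on a countable set such that $\|\varphi\circ f\|_{\mathcal H}^2\le(1+\varepsilon)\|f\|_{\mathcal H}^2$ for all normal contractions $\varphi$, while no equivalent Hilbert norm satisfies this inequality with constant $1$.*

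*Proof.* Take the disjoint union of the sets $X$ over all $n\ge n_0(\varepsilon)$. Let the squared norm be the sum over these sets of $Q_\lambda(f)+\|f\|_X^2$, with $\lambda=\varepsilon k/6$. The stated inequality follows from Lemma 3.2(a).

Suppose an equivalent squared norm $Q'$ had constant $1$, and restrict it to functions supported on one set $X$. The representation above and Lemma 3.2(c) give $\sum_pQ'(1_p)\le2\max_iQ'(x_i)$. By Lemma 3.2(b) and the equivalence of norms, the right side is bounded independently of $n$, while the left side is unbounded. □

The construction also limits neural networks whose Lipschitz constant is certified by a product of spectral norms; see (Anil et al., 2019; Vardi et al., 2022) for such networks. A *network of depth $h\ge1$* is a real function
$$W_h\circ\sigma_h\circ W_{h-1}\circ\cdots\circ\sigma_1\circ W_0 .$$
Here the $W_j$ are matrices of any finite size, and $\sigma_j$ applies to each coordinate its own 1-Lipschitz function, which may include a bias. Let $\Lambda$ be the product of the spectral norms of the $W_j$.

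**Corollary 3.2.** *For large $n$ there are $n$ unit vectors in dimension $O(\log n)$, at pairwise distances at least $1$, with the following property. For all but a vanishing fraction of their labelings $y$, every network $f$ with $yf\ge1$ on these vectors satisfies $\Lambda^2h\ge c\log n$, whatever its width.*

Each of these labelings is interpolated by some 2-Lipschitz function, so the obstruction comes from the architecture.

*Proof.* Use the vectors $x/\sqrt d$ for $x\in X$. For a uniformly random labeling, $\mathbb E\|Py\|_X^2\le m/n$. By (5) and Markov's inequality, all but a fraction $2m/n$ of labelings satisfy $Q_\lambda(y)\ge\lambda/2$ for all $\lambda$ at once.

Fix such a $y$. If $h<k$, take $\lambda=k/(h+1)$. Define the energy of a vector-valued function as the sum of $Q_\lambda$ over its coordinates. The input has energy at most $1$. A matrix multiplies the energy by at most its squared spectral norm, and each $\sigma_j$ multiplies it by at most $\kappa$. Clipping the output to $[-1,1]$ produces $y$. Hence
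$$\lambda/2\le Q_\lambda(y)\le\kappa^{h+1}\Lambda^2\le e^6\Lambda^2 .$$
If $h\ge k$, it suffices to note that $\Lambda\ge1$, because $f$ differs by at least $2$ between two unit vectors. □

## 4. Approximation by a Graph

We now bound the distortion of an arbitrary form. No assumption is made about its behavior under Lipschitz maps.

**Theorem 4.1.** *Every form on $n\ge2$ points satisfies*
$$\tau\le\beta\le\Gamma\le C\min\{\tau^2\log^2n,\ \beta\log^3n\}.$$

Write $q(S)=Q(1_S)$. For weights $w$ on pairs, let $w(S)$ be the total weight of the pairs separated by $S$. We must approximate $q(S)$ by some $w(S)$. The *cells* of a family of sets are the classes of points that no member of the family separates.

**Lemma 4.1.** *The cells of $S_1,\dots,S_r$ satisfy $\sum_{\text{cells }A}q(A)\le2\tau\sum_jq(S_j)$.*

*Proof.* Let $y_j=1-2\cdot1_{S_j}$, and let $\chi$ be the product of a uniformly random subfamily of the $y_j$. Then $\mathbb E\,\chi(p)\chi(p')$ is $1$ if $p,p'$ lie in the same cell, and $0$ otherwise. Thus
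$$\sum_Aq(A)=\mathbb E\,Q(\chi)\le\frac\tau2\sum_jQ(y_j)=2\tau\sum_jq(S_j).\qquad\square$$

We also use the positive semidefinite Grothendieck inequality (Nesterov, 1998). It states that, for a positive semidefinite matrix $M$ and vectors $U_i$ of norm at most $1$,
$$\sum_{i,j}M_{ij}\langle U_i,U_j\rangle\le\frac\pi2\max_{\epsilon_i=\pm1}\sum_{i,j}M_{ij}\epsilon_i\epsilon_j. \tag{6}$$

**Lemma 4.2.** *Let $T=\lceil\log_2(2n^2)\rceil$ and $\Gamma_0=96\min\{\tau^2T,\ \pi\beta T^2\}\ln n$. For every $\theta>0$ there are weights $w\ge0$ such that $w(S)\le\Gamma_0q(S)$ for all $S$, and $w(S)\ge q(S)$ whenever $\theta\le q(S)<n\theta$.*

*Proof.* Suppose not. Farkas' lemma gives numbers $a_S,a'_S\ge0$, with $a'$ supported on the sets satisfying $\theta\le q(S)<n\theta$, such that
$$\rho'\le\rho,\qquad E':=\sum_Sa'_Sq(S)>\Gamma_0E,\qquad\text{where } E:=\sum_Sa_Sq(S). \tag{7}$$
Here $\rho(p,p')$ is the total $a$-mass of the sets separating $p$ from $p'$, and $\rho'$ is defined in the same way from $a'$. Normalize so that $\sum_Sa'_S=1$. Then $\rho'\le1$ and $E'\ge\theta$.

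*Partitions.* For $1\le j\le T$, select each $S$ independently with probability $\min\{1,\,3\cdot2^ja_S\ln n\}$. A pair with $\rho>2^{-j}$ remains unseparated with probability at most $n^{-3}$. By a union bound and Markov's inequality, some family separates all these pairs and has total $q$-value at most $6\cdot2^jE\ln n$.

Let $\mathcal C_j$ be the partition into cells of the first $j$ families together, and let $\mathcal C_0=\{V\}$. These partitions are nested, and the cells of $\mathcal C_j$ have $\rho'$-diameter at most $2^{-j}$. The sets generating $\mathcal C_j$ have total $q$-value
$$s_j\le12\cdot2^jE\ln n. \tag{8}$$

*Decomposition.* Choose a representative in each cell. Let $r_j$ map each point to the representative of its cell in $\mathcal C_j$, and put
$$u_j^S=1_S\circ r_j-1_S\circ r_{j-1}.$$
This function is constant on the cells of $\mathcal C_j$ and takes values in $\{0,\pm1\}$. For every point $p$,
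$$\sum_Sa'_S\,u_j^S(p)^2=\rho'(r_j(p),r_{j-1}(p))\le2^{1-j}. \tag{9}$$

Call $S$ *good* if it is a union of cells of $\mathcal C_T$. In that case $1_S$ equals $\sum_{j=1}^Tu_j^S$ plus a constant. Any other set separates some $p$ from $r_T(p)$. Such sets have total $a'$-mass at most $n2^{-T}$, so they contribute at most $n^2\theta2^{-T}\le E'/2$ to $E'$. Therefore
$$E'\le2\sum_{S\text{ good}}a'_Sq(S). \tag{10}$$

*The bound in terms of $\tau$.* Reduce the decomposition of a good set modulo two. It shows that $S$ or its complement is the symmetric difference, over all $j$, of the cells $A\in\mathcal C_j$ on which $u_j^S\ne0$. Hence
$$q(S)\le\tau\sum_j\sum_{A\in\mathcal C_j}u_j^S(A)^2\,q(A).$$
Lemma 4.1 and (8)–(10) now give
$$E'\le2\tau\sum_j2^{1-j}\cdot2\tau s_j\le96\tau^2TE\ln n.$$

*The bound in terms of $\beta$.* For good $S$, the Cauchy–Schwarz inequality gives $q(S)\le T\sum_jQ(u_j^S)$. Every labeling that is constant on the cells of $\mathcal C_j$ has $Q$-value at most $4\beta s_j$. Apply (6) to the $Q$-Gram matrix of the indicators of these cells, with the vectors $\big(\sqrt{a'_S}\,u_j^S(A)\big)_S$. By (8) and (9),
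$$\sum_Sa'_SQ(u_j^S)\le\frac\pi2\cdot2^{1-j}\cdot4\beta s_j\le48\pi\beta E\ln n .$$
With (10), this gives $E'\le96\pi\beta T^2E\ln n$.

Together the two bounds contradict (7). □

*Proof of Theorem 4.1.* The lower bounds are in Lemma 2.1. For the upper bound, apply Lemma 4.2 to each integer power $\theta$ of $n$ for which $[\theta,n\theta)$ contains a value of $q$. Cap the resulting weights at $n\theta$, delete those below $\theta/n^2$, and call the result $w_\theta$.

Capping preserves the lower bound in Lemma 4.2, and deletion reduces any cut by at most $\theta/2$. So $w_\theta(S)\ge q(S)/2$ when $\theta\le q(S)<n\theta$. It follows that $w=2\sum_\theta w_\theta$ satisfies $w(S)\ge q(S)$ for all $S$.

Fix a set $S$ other than $\emptyset$ and $V$, and put $Z=\Gamma_0q(S)$. We have $w_\theta(S)\le\min\{Z,n^3\theta\}$. There are three ranges of $\theta$.

- If $\theta>n^2Z$, every nonzero weight exceeds $Z$, so $w_\theta(S)=0$.
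- At most five values of $\theta$ lie in $(Z/n^3,n^2Z]$, and each contributes at most $Z$.
- The smaller values contribute a geometric sum of at most $2Z$.

Thus $w(S)\le14\Gamma_0q(S)$. □

## 5. Optimality of the Exponents

Theorem 3.1 accounts for one logarithm in Theorem 4.1. To obtain nearly a second one, we attach copies of $X$ to a path at many scales. A threshold on the path will extend to all copies at no cost, whereas a graph must pay at every scale.

**Theorem 5.1.** *For arbitrarily large $N$ there is a form $Q$ on $N$ points with*
$$\tau(Q)\le C\qquad\text{and}\qquad\Gamma(Q)\ge c\,\frac{\log^2N}{\log\log N}.$$

We keep $n,d,k,X$ from Section 3, and set $D(f)=Q_{k/2}(f)+\|f\|_X^2$.

**Lemma 5.1.** *The following hold for large $n$.*

*(a) $D(1-y_1\cdots y_r)\le4\sum_jD(1-y_j)$ for all labelings $y_j$ of $X$.*

*(b) $D(F)\le5\|F\|^2$ for all $F\in\mathcal P_1$.*

*(c) $D(x_if)\le C\,D(f)$ for all $i$ and all $f\in\mathbb R^X$.*

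*Proof.* By Lemma 3.2(a), a normal contraction multiplies $D$ by at most $4$. Part (a) follows from (1) by averaging over signs. Part (b) follows from (2) and $Q_{k/2}(F)\le\mathcal E(F)\le\|F\|^2$.

For (c), let $F$ attain the minimum in (3) for $f$. By (2),
$$\|F\|\le2\|f\|_X+2\|f-F\|_X\le4D(f)^{1/2}.$$
Write $x_iF=G+G'$, where $G\in\mathcal P_k$ and $G'$ is homogeneous of degree $k+1$. Multiplication by $x_i$ changes the degree of each monomial by one, so
$$\mathcal E(G)+k\|G'\|^2\le\mathcal E(F)+\|F\|^2\le17D(f).$$
By (2) again, $\|x_if-G\|_X\le\|f-F\|_X+2\|G'\|$. Using $G$ in (3) bounds $Q_{k/2}(x_if)$ by $C\,D(f)$. Finally, $\|x_if\|_X=\|f\|_X$. □

*Proof of Theorem 5.1.* Let $T=\lfloor\ln n/\ln d\rfloor$ and $\ell=d^T$. Take a path with vertices $0,\dots,\ell$, in which edge $s$ joins $s-1$ to $s$. Subdivide it recursively into $d$ equal parts, so that an interval of level $j$ has $d^j$ edges.

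For each interval $I$ of level at least one, add a copy $X_I$ of $X$. The resulting set $V$ has $N$ points, where $n\le N\le n^2$. We write $f_I$ for the restriction of $f\in\mathbb R^V$ to $X_I$.

Let $p_0<\dots<p_d$ be the endpoints of the children of $I$, and define the affine function
$$(A_If)(x)=\frac{f(p_0)+f(p_d)}2+\sum_{i=1}^d\frac{f(p_i)-f(p_{i-1})}2\,x_i .$$
Our form is
$$Q(f)=\sum_{s=1}^\ell(f(s)-f(s-1))^2+\sum_ID(f_I-A_If).$$
It vanishes exactly on the constants.

*The product constant.* For a labeling $y$, let $\nu(y)$ be its number of sign changes along the path. Put
$$J_I=\{i:y(p_i)\ne y(p_{i-1})\},\qquad(B_Iy)(x)=y(p_0)\prod_{i\in J_I}(-x_i).$$
The map $B_I$ preserves products of labelings, and $B_Iy=A_Iy$ whenever $|J_I|\le1$. Set
$$e_I=y_I\cdot B_Iy,\qquad H(y)=\nu(y)+\sum_ID(1-e_I).$$
Lemma 5.1(a) gives $H(y_1\cdots y_r)\le4\sum_jH(y_j)$. It therefore suffices to show that $H$ and $Q$ agree on labelings up to absolute factors.

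Let $b_I=\max\{|J_I|-1,0\}$. We claim that
$$D(y_I-A_Iy)\le C\big(D(1-e_I)+b_I\big),\qquad D(1-e_I)\le C\big(D(y_I-A_Iy)+b_I\big). \tag{11}$$

If $|J_I|\le1$, then $y_I-A_Iy=-(B_Iy)(1-e_I)$, and $B_Iy$ is $\pm1$ or $\pm x_i$. Both inequalities follow from Lemma 5.1(c).

If $|J_I|\ge2$, parts (a) and (b) of that lemma show that $D(1-A_Iy)$ and $D(1-B_Iy)$ are at most $Cb_I$. Since $y_I=e_I\cdot B_Iy$ and $e_I=y_I\cdot B_Iy$, part (a) bounds each of $D(1-y_I)$ and $D(1-e_I)$ by four times the other plus $Cb_I$. Moreover, $D(y_I-A_Iy)^{1/2}$ and $D(1-y_I)^{1/2}$ differ by at most $D(1-A_Iy)^{1/2}$. This proves (11).

The intervals containing a sign change, if there are any, form a rooted tree with $\nu(y)$ leaves. In this tree $I$ has at least $|J_I|$ children. Hence $\sum_Ib_I\le\nu(y)$. Summing (11) gives $H(y)/C\le Q(y)\le CH(y)$, and so $\tau(Q)\le C$.

*The distortion.* For each edge $s$, define a labeling $y^s$. On the path it equals $1$ at the vertices $p\ge s$ and $-1$ at the others. On $X_I$ it equals $A_Iy^s$, which is $x_i$ if $s$ lies in the $i$-th child of $I$, and is a constant $\pm1$ if $s$ lies outside $I$. Thus $Q(y^s)=4$.

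Let $\rho(u,v)$ count the edges $s$ with $y^s(u)\ne y^s(v)$. We claim that
$$\rho(u,v)\ge d^j/5\qquad\text{if $u\in X_I$, $I$ has level $j$, and $v\ne u$.} \tag{12}$$
Consider $y^s(v)$ as $s$ runs through $I$. There are three cases.

- If $v\in X_I$, it equals the $i$-th coordinate of $v$ throughout the $i$-th child.
- If $v\in X_{I'}$, where $I'$ strictly contains $I$ or shares no edge with it, it is constant.
- If $v$ is on the path, or in $X_{I'}$ with $I'$ strictly inside $I$, it agrees with a staircase outside at most one child.

In each case Lemma 3.1(a) shows that $y^s(u)\ne y^s(v)$ throughout at least $d/4-1\ge d/5$ children. Each child has $d^{j-1}$ edges, which proves (12).

Now let $L$ be a Laplacian with $Q\le L\le\Gamma Q$ on labelings. The weighted degree of $u$ is $L(1_u)\ge Q(1_u)$. By Lemma 3.2(b), the degrees in each $X_I$ sum to at least $k/4$. There are $\ell/d^j$ intervals of level $j$, so (12) gives
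$$4\Gamma\ell\ge\sum_sL(y^s)=2\sum_u\sum_{v\ne u}w_{uv}\,\rho(u,v)\ge2\sum_{j=1}^T\frac\ell{d^j}\cdot\frac k4\cdot\frac{d^j}5=\frac{\ell kT}{10}.$$
Therefore $\Gamma\ge kT/40\ge c\log^2N/\log\log N$. □

The dependence on $\tau$ cannot be improved either.

**Theorem 5.2.** *Whenever $n=2^d$ with $d\ge2$ even, there is a form on $n$ points with $\tau\le C\sqrt n$ and $\Gamma\ge n/(4d)$.*

*Proof.* Let $V=\{-1,1\}^d$ and $z(x)=\prod_{i\le d/2}\max(x_{2i-1},x_{2i})$. All Fourier coefficients of the labeling $z$ equal $\pm n^{-1/2}$. Let $z_0$ be $z$ minus its mean, and let $f^{>1}$ be the part of $f$ of degree above one. Using the uniform probability measure, define
$$Q(f)=\mathcal E(f)+\sqrt n\,\|f^{>1}\|^2+n\langle f,z_0\rangle^2 .$$
Then $Q(x_i)=2$ and $Q(z)\ge n/2$. Hence $\Gamma\ge\beta\ge n/(4d)$.

Let $y$ be a product of nonconstant labelings $y_j$, and put $s=\sum_jQ(y_j)$. Since $\mathcal E$ is a Laplacian, $\mathcal E(y)\le s$. So the first two terms of $Q(y)$ total at most $(1+\sqrt n)s$.

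Friedgut et al. (2002) proved that every labeling $g$ of the cube differs from one of $\pm1,\pm x_i$ on a fraction at most $C\|g^{>1}\|^2$ of the points. Thus $y$ differs from a signed monomial on a fraction $\eta\le\min\{1,Cs/\sqrt n\}$ of them. Consequently
$$n\langle y,z_0\rangle^2\le n\,(n^{-1/2}+4\eta)^2\le2+C\sqrt n\,s .$$
Each $y_j$ either equals some $\pm x_i$, or differs from all of $\pm1,\pm x_i$ on a fraction at least $1/n$. The same theorem therefore gives $s\ge c/\sqrt n$. Hence $Q(y)\le C\sqrt n\,s$. □

Two gaps remain. For $\tau$ bounded by a sufficiently large constant, the worst distortion is determined only up to a factor $\log\log n$. For $\kappa$ bounded by a constant greater than one, our results place it between orders $\log n$ and $\log^2n$, since we do not claim that the form in Theorem 5.1 has bounded $\kappa$.

## 6. Application to Online Learning

For a form $Q$, define
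$$R(Q)=\max_{p,p'}\ \sup_{Q(f)>0}\frac{(f(p)-f(p'))^2}{Q(f)},\qquad M_Q(y)=R(Q)\,Q(y).$$
For a Laplacian, $R$ is the resistance diameter of the graph.

The minimum norm interpolation algorithm predicts with the sign of the function of least $Q$-value that matches the labels seen so far. It makes at most $1+M_Q(y)$ mistakes. Indeed, after the first trial, a mistake changes the hypothesis by a function that vanishes at the first object and has magnitude at least one at the current object. By the Pythagorean theorem, the $Q$-value of the hypothesis then grows by at least $1/R(Q)$. This value never decreases and never exceeds $Q(y)$. This is the argument of Herbster et al. (2005), in the resistance form of (Herbster & Pontil, 2006; Herbster, 2008).

**Theorem 6.1.** *(a) For every form $Q$ on $n$ points there is a connected weighted graph whose Laplacian satisfies, for all labelings $y$,*
$$M_L(y)\le8\,\Gamma(Q)(\log_2n)^2\,M_Q(y)\le C\tau^2(\log n)^4\,M_Q(y).$$

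*(b) For $\varepsilon\in(0,1]$ and $n\ge n_0(\varepsilon)$, the form $Q$ of Theorem 3.1 satisfies $M_Q(x_i)\le Cn/(\varepsilon\log n)$ for every $i$. Every connected weighted graph on the same points has $M_L(x_i)\ge n/2$ for some $i$.*

*Proof.* (a) Take a Laplacian $L_0$, with weights $w$, such that $Q\le L_0\le\Gamma Q$ on labelings. Every nonconstant labeling has $Q(y)\ge4/R(Q)$, so every cut has weight at least $1/R(Q)$.

We use the fractional tree packing theorem (Nash-Williams, 1961; Tutte, 1961): if all cuts of a graph have weight at least $\mu$, then some random spanning tree contains each edge $e$ with probability at most $2w_e/\mu$. Here the expected number of tree edges cut by $y$ is at most $R(Q)L_0(y)/2$.

Next we linearize the tree, as in (Herbster et al., 2008; Cesa-Bianchi et al., 2013). List the vertices in depth-first order. The number of label changes in this list is at most twice the cut of the tree. Build a balanced binary search tree on the list. Its depth is at most $\log_2n$, and each gap between consecutive vertices is spanned by at most one edge at each depth. Since every cut edge spans a label change, the cut grows by a further factor of at most $\log_2n$.

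Let $L$ be the expected Laplacian of the search tree. Then $L(y)\le4R(Q)L_0(y)\log_2n$. Applying the Cauchy–Schwarz inequality along tree paths and taking expectations gives $R(L)\le2\log_2n$. These two bounds prove the first inequality, and Theorem 4.1 gives the second.

(b) Let $F$ attain the minimum in (3) for $f$. Since $\|F-\mathbb EF\|_\infty^2\le m\,\mathcal E(F)$, we have
$$|f(p)-f(p')|\le2\sqrt{m\,\mathcal E(F)}+\sqrt{2n}\,\|f-F\|_X .$$
By the Cauchy–Schwarz inequality, $R(Q)\le4m+2n/\lambda\le3n/\lambda$ for large $n$. Together with $Q(x_i)\le1$ and $\lambda=\varepsilon k/6$, this proves the first claim.

For a graph, Lemma 3.2(c) provides a point $p$ with $L(1_p)\le(2/n)\max_iL(x_i)$. Since $R(L)\ge1/L(1_p)$, the second claim follows. □

Thus a nearly Markovian kernel can improve this mistake bound over every graph by a logarithmic factor, while a kernel with bounded product constant can improve it by at most a polylogarithmic factor. These statements compare guarantees, rather than the mistakes actually made. The graph in part (a) comes from a linear program with exponentially many constraints, and we do not give an efficient algorithm for finding it.
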